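# A short proof of the consistency of functional local linear relative regression under left-truncation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of the almost complete convergence rate stated by Altendji for local linear relative error regression with a functional covariate and a left-truncated response. The main observation is that the Lynden-Bell weights, suitably normalized, are exact conditional probabilities. No convergence theory for the product-limit estimator is then needed.

The printed statement needs repair, as two counterexamples show. We restore a missing weight in the estimator. We require the symmetry assumption either for all small radii, or along the bandwidths together with a lower bound that the original proof presupposes. We also make explicit the usual independence and lower support conditions of the truncation model. The uniform rate follows under uniform assumptions, including Lipschitz small ball probabilities.

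**Keywords:** Left-truncation; Lynden-Bell estimator; Local linear estimation; Functional regression; Relative error.

**Mathematics Subject Classification:** 62G08, 62G20, 62N01.

## 1 Introduction

We consider the prediction of a positive response $Y$ from a functional covariate $X$ under relative squared loss, when an individual is recorded only if $Y$ is at least a random threshold $T$. Altendji [1] proposed a local linear estimator for this problem and stated its pointwise and uniform rates (Theorems 3.1 and 4.1 there).

The functional local linear fit is due to Barrientos-Marin et al. [3]. Chahad et al. [6] adapted it to relative error, and Matsuoka and Torrent [15] recently studied it for dependent data. Under truncation, local constant relative error estimators were treated by Altendji et al. [2] and Boucetta et al. [4], and a local linear conditional mode by Boudada and Leulmi [5].

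The argument of [1] follows [3]. It expands the estimator into products of six sums, then bounds their means, deviations and covariances. It also treats the estimated truncation distribution $G_n$ as if it were the true one. The usual way to justify such a replacement, followed for example in [4], is to import a strong uniform rate for product-limit estimators.

Our proof removes both stages.

* A Lynden-Bell weighted sum is a conditional expectation of an i.i.d. sum. By Jensen's inequality it obeys the same exponential bound.
* One projection inequality replaces the product expansions. Its denominator is large as soon as there are observations on both sides of the target point.

No external limit theorem is used. The conditional permutation law behind the first point is familiar from independence tests for truncated data; see Efron and Petrosian [8] and Diaconis et al. [7]. Related views of product-limit estimators are the combinatorial one of Mauro [16] and the Markov one of Keiding and Gill [13]. Transferring exponential bounds by Jensen's inequality goes back to Hoeffding [12], and the projection is that of Frisch and Waugh [11].

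Section 2 defines the estimator. Section 3 states the main theorem and explains how its assumptions relate to those of [1]. Section 4 gives the uniform version. The appendix contains the proofs and the two counterexamples.

## 2 The model and its estimator

**The relative error regression.** Let $X$ take values in a semi-metric space $(\mathcal F,d)$, let $Y>0$, and put $g_\gamma(u)=\mathbb E[Y^{-\gamma}\mid X=u]$ for $\gamma=1,2$. The value of $a$ minimizing $\mathbb E[(Y-a)^2/Y^2\mid X=x]$ is
$$R(x)=g_1(x)/g_2(x).$$

**Notations.** The threshold $T$ has distribution function $G$, and $\tau=\mathbb P(T\le Y)$. The observations $(X_i,Y_i,T_i)$, $i\le n$, are i.i.d. with the law of $(X,Y,T)$ given $T\le Y$. Variables without an index have the untruncated law. Throughout we assume:

**(T)** $T$ is independent of $(X,Y)$, and there is $t_0$ such that $Y\ge t_0$ a.s. and $G(t_0)>0$.

The second part follows from the customary condition that the support of $T$ starts strictly below that of $Y$ (compare [4]). No support condition is printed in [1], but one is needed, since the data carry no information about responses below the support of $T$. We assume nothing about upper endpoints, and ties are allowed.

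With $\kappa=G(t_0)/\tau\in(0,1]$, condition (T) gives, for integrable $\psi$,
$$\mathbb E\big[\mathbb 1_{\{T_1\le t_0\}}\psi(X_1,Y_1)\big]=\kappa\,\mathbb E\psi(X,Y).\tag{2.1}$$
All functions are measurable, and $\mathbb E[V;E]$ means $\mathbb E[V\mathbb 1_E]$. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

**The estimation of $G$.** Let $N(t)=\#\{j:T_j\le t\le Y_j\}$ and $J(t)=\#\{j:T_j=t\}$. The Lynden-Bell estimator [14] and our normalized weights are
$$G_n(y)=\prod_{t>y}\Big(1-\frac{J(t)}{N(t)}\Big),\qquad p_i=\prod_{t_0<t\le Y_i}\Big(1-\frac{J(t)}{N(t)}\Big),$$
where $t$ runs over the distinct observed thresholds. Thus $p_i\,G_n(Y_i)=G_n(t_0)$.

**The local linear technique.** Let $\beta$ and $\delta$ be real functions on $\mathcal F^2$ with $|\delta|=d$. Let $K$ be a kernel and $h=h_n$ a bandwidth. Put $K_x(u)=K(\delta(x,u)/h)$, $\beta_i=\beta(X_i,x)$ and $W_i=K_x(X_i)Y_i^{-2}/G_n(Y_i)$. Minimizing $\sum_iW_i(Y_i-a-b\beta_i)^2$ gives the intercept
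$$\hat R(x)=\frac{\sum_{i,j}W_iW_j\,\beta_i(\beta_i-\beta_j)\,Y_j}{\sum_{i,j}W_iW_j\,\beta_i(\beta_i-\beta_j)},\qquad 0/0=0.\tag{2.2}$$

Only ratios of weights matter. To cover samples in which some $G_n(Y_i)$ vanishes, we replace $1/G_n(Y_i)$ by $G_n(\min_jY_j)/G_n(Y_i)$, understood as the product over $\min_jY_j<t\le Y_i$. The $p_i$ are a common multiple of these products. Hence, unless they all vanish, they too give the same estimator.

Formula (2.3) of [1] contains $1/G_n(Y_i)$ but omits $1/G_n(Y_j)$. With that omission the estimator is inconsistent (Example 5.1), so we work with (2.2).

## 3 Main result: pointwise almost complete convergence

### 3.1 Assumptions

Fix $x$ and a neighborhood $\mathcal N_x$ of it. Write $B(x,r)=\{u:d(x,u)<r\}$, $B=B(x,h)$, $\phi_x(r)=\mathbb P(X\in B(x,r))$ and $\beta=\beta(\cdot,x)$.

**(H1)** $\phi_x(r)>0$ for $r>0$, and $\phi_x(r)\to0$ as $r\to0$.

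**(H2)** $|g_\gamma(u)-g_\gamma(u')|\le C\,d(u,u')^{k_\gamma}$ on $\mathcal N_x$, with $k_\gamma>0$, for $\gamma=1,2$.

**(H3)** $c\,d(x,u)\le|\beta(u)|\le C\,d(x,u)$ for all $u$.

**(H4)** $c\,\mathbb 1_{(-1,1)}\le K\le C\,\mathbb 1_{(-1,1)}$.

**(H5)** $r\int_{B(x,r)}\beta\,d\mathbb P_X=o\big(\int_{B(x,r)}\beta^2\,d\mathbb P_X\big)$ as $r\to0$.

**(H6)** $h\to0$ and $\log n/(n\phi_x(h))\to0$.

**(H7)** $\mathbb E[Y^{-q}\mid X=u]\le C$ for all $q\ge2$ and $u\in\mathcal N_x$.

These are the assumptions of [1]. We have corrected a misprint in the upper bound of (H3), and stated (H7) near $x$, where [1] applies it. Of (H7) we use only the weaker property
$$\mathbb E\big[\exp(c_0Y^{-2})\mid X=u\big]\le C\quad\text{on }\mathcal N_x,\text{ for some }c_0>0.\tag{3.1}$$
It follows by expanding the exponential, and it is automatic if $t_0>0$.

The limit in (H5) is not specified in [1]. If it is taken only along $r=h_n$, the theorem is false (Example 5.2). However, the proof in [1] also relies on the claim "$A=O(1)$" in its equation (5.2), which implies $\int_B\beta^2d\mathbb P_X\ge ch^2\phi_x(h)$. To cover that reading too, we allow the following alternative.

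**(H5′)** The relation in (H5) holds along $r=h_n$, and $\int_B\beta^2\,d\mathbb P_X\ge c\,h^2\phi_x(h)$.

Under (H5) itself we need no such lower bound.

### 3.2 The result

**Theorem 3.1.** *Assume (T) and (H1)–(H7), where (H5) may be replaced by (H5′). Let $b_1=k_1\wedge k_2$. Then the estimator (2.2) satisfies*
$$|\hat R(x)-R(x)|=O(h^{b_1})+O_{a.co}\left(\sqrt{\frac{\log n}{n\phi_x(h)}}\right).$$
*More precisely, for some $C$ and all large $n$, the error exceeds $C$ times the sum of the two rates with probability at most $24n^{-2}$.*

For functions of $(u,y)\in\mathcal F\times(0,\infty)$, define
$$\langle f,g\rangle=\sum_{i=1}^np_i\,K_x(X_i)\,Y_i^{-2}\,(fg)(X_i,Y_i),\qquad\|f\|^2=\langle f,f\rangle.$$
Let $\xi=y-R(x)$, and let $\mathbb 1_\pm$ be the indicator of $\{\pm\beta>0\}$.

Suppose that $\|\mathbb 1_+\|$ and $\|\mathbb 1_-\|$ are positive, and put $\ell=1-\beta\langle1,\beta\rangle/\|\beta\|^2$. Formula (2.2) reads $\hat R(x)=\langle\ell,y\rangle/\langle\ell,1\rangle$. Since $\ell\perp\beta$, we have $\langle\ell,1\rangle=\|\ell\|^2$. Moreover $\ell\ge1$ on at least one of the sets $\{\pm\beta>0\}$. The Cauchy–Schwarz inequality therefore gives
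$$|\hat R(x)-R(x)|=\frac{|\langle\ell,\xi\rangle|}{\|\ell\|^2}\le\frac{|\langle1,\xi\rangle|+\|1\|\,|\langle\beta,\xi\rangle|/\|\beta\|}{\min(\|\mathbb 1_+\|^2,\|\mathbb 1_-\|^2)}.\tag{3.2}$$
The following results control the right-hand side.

**Lemma 3.2.** *Assume (T). Let $\mathcal A$ be generated by the pairs $(X_j,Y_j)$, $j\le n$, and the order statistics of $T_1,\dots,T_n$. Then*
$$p_i=\mathbb P(T_i\le t_0\mid\mathcal A).$$

**Lemma 3.3.** *Assume (T) and (3.1). Let $f:\mathcal F\to[-1,1]$ vanish outside $\mathcal N_x$, and let $|\psi(u,y)|\le C|f(u)|(1+y^{-2})$. If $L>0$ and $v\ge\max(L,\,n\mathbb Ef(X)^2)$, then with probability at least $1-2e^{-L}$,*
$$\Big|\sum_ip_i\,\psi(X_i,Y_i)-n\kappa\,\mathbb E\psi(X,Y)\Big|\le C\sqrt{vL}.$$

**Corollary 3.4.** *Under the assumptions of Theorem 3.1 there is a constant $A$ such that the following holds for large $n$. Let $L>0$, $m=n\phi_x(h)$ and $\varepsilon=h^{b_1}+\sqrt{L/m}$. If $f:\mathcal F\to[-1,1]$ satisfies $v:=n\mathbb E[f(X)^2;X\in B]\ge AL$, then with probability at least $1-6e^{-L}$,*
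$$cv\le\|f\|^2\le Cv,\qquad\|f\xi\|^2\le Cv,\qquad|\langle f,\xi\rangle|\le C\varepsilon\sqrt{mv}.\tag{3.3}$$

**Lemma 3.5.** *Assume (H1), (H3), $h\to0$, and (H5) or (H5′). Then, for large $n$ and both signs,*
$$\mathbb P(X\in B,\ \pm\beta(X)>0)\ge c\,\phi_x(h).$$

## 4 Uniform almost complete convergence

### 4.1 Assumptions

Let $S\subset\mathcal F$, and let $S^\nu$ be its $\nu$-neighborhood for some $\nu>0$. The constants below do not depend on $x,x'\in S$.

**(U1)** For some function $\phi$, we have $0<c\phi(r)\le\phi_x(r)\le C\phi(r)$ for $r>0$. Also $|\phi_x(r)-\phi_x(r')|\le C|r-r'|$ for $r,r'\in[0,\nu]$.

**(U2)** (H2) holds on $S^\nu$.

**(U3)** (H3) holds, and $|\beta(u,x)-\beta(u,x')|\le C\,d(x,x')$ for all $u$.

**(U4)** (H4) holds, and $|K_x-K_{x'}|\le C\,d(x,x')/h$ on $B(x,h)\cap B(x',h)$.

**(U5)** Either (H5′) holds uniformly on $S$, or (H5) holds uniformly on $S$ and the sequence $d_n$ in (U6) is nondecreasing.

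**(U6)** $h\to0$, and $S$ is covered by $d_n$ balls of radius $r_n=O(\log n/n)$, where
$$\frac{(\log n)^2}{n\phi(h)}<\log d_n<\frac{n\phi(h)}{\log n},\qquad\sum_nd_n^{1-\theta}<\infty\quad\text{for some }\theta>1.$$

**(U7)** (H7) holds on $S^\nu$, and $\inf_Sg_2>0$.

Besides the changes of Section 3, this list differs from that of [1] in three places.

* In (U1), [1] bounds only the derivative of $\phi$. Its proof uses a bound $O(r_n)$ for the probability of a shell of width $r_n$, so we put the condition on $\phi_x$.
* (U4) is the Lipschitz estimate used in [1]. It holds if $K$ is Lipschitz on $(-1,1)$ and either $K$ is even or $\delta$ is Lipschitz in its first argument.
* (U5) is required uniformly in $x$.

### 4.2 The result

**Theorem 4.1.** *Under (T) and (U1)–(U7), the estimator (2.2) satisfies*
$$\sup_{x\in S}|\hat R(x)-R(x)|=O(h^{b_1})+O_{a.co}\left(\sqrt{\frac{\log d_n}{n\phi(h)}}\right).$$

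The only additional step is a covering argument of the kind used in [1] and in Ferraty et al. [9]. For background on almost complete convergence, see [10].

## 5 Appendix. Proofs

*Proof.* (Lemma 3.2) The sample has density $\tau^{-n}\prod_j\mathbb 1_{\{T_j\le Y_j\}}$ with respect to a law under which the thresholds are i.i.d. and independent of the pairs. So, given $\mathcal A$, all assignments of the observed thresholds to the indices that respect $T_j\le Y_j$ are equally likely.

Assign the thresholds in decreasing order. When the value $t$ is reached, the eligible indices are those with $Y_j\ge t$ that have no threshold yet. Their number is
$$\#\{j:Y_j\ge t\}-\#\{j:T_j>t\}=N(t),$$
whatever the earlier choices were. Hence, given those choices, the $J(t)$ recipients of $t$ form a uniformly chosen subset of the eligible indices. Each eligible index is passed over with probability $1-J(t)/N(t)$. Finally, $T_i\le t_0$ exactly when $i$ is passed over at every observed $t\in(t_0,Y_i]$. □

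*Proof.* (Lemma 3.3) Put $Z_i=\mathbb 1_{\{T_i\le t_0\}}\psi(X_i,Y_i)$. By Lemma 3.2 and (2.1), the difference to be bounded is
$$\Delta=\mathbb E\Big[\sum_i(Z_i-\mathbb EZ_i)\Bigm|\mathcal A\Big].$$
For $|\lambda|\le c_0/2$, (2.1) and (3.1) give $\mathbb E[Z_1^2e^{|\lambda Z_1|}]\le C\,\mathbb Ef(X)^2\le Cv/n$. By Jensen's inequality, independence, and $e^z\le1+z+z^2e^{|z|}$,
$$\mathbb Ee^{\lambda\Delta}\le\big(e^{-\lambda\mathbb EZ_1}\,\mathbb Ee^{\lambda Z_1}\big)^n\le e^{C\lambda^2v}.$$
Apply Markov's inequality with $\lambda=\pm(c_0/2)\sqrt{L/v}$. □

*Proof.* (Corollary 3.4) The three quantities in (3.3) are the sums of Lemma 3.3 for
$$\psi=K_xf^2y^{-2},\qquad\psi=K_xf^2\big(1-R(x)/y\big)^2,\qquad\psi=K_xf\,\big(y^{-1}-R(x)y^{-2}\big).$$
Each is bounded in absolute value by $C|f|\mathbb 1_B(1+y^{-2})$.

Since $g_2(x)>0$, (H2) gives $c\le g_2\le C$ and $|g_1-R(x)g_2|\le Ch^{b_1}$ on $B$ for large $n$. Conditioning on $X$, we find that $n\kappa\,\mathbb E\psi$ lies in $[cv,Cv]$ in the first case and is at most $Cv$ in the second. In the third case its absolute value is at most
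$$Ch^{b_1}\,n\mathbb E[|f(X)|;X\in B]\le Ch^{b_1}\sqrt{mv}.$$
By Lemma 3.3, with probability at least $1-6e^{-L}$ all three deviations are at most $C\sqrt{vL}$. This is bounded both by $C\varepsilon\sqrt{mv}$ and by $Cv/\sqrt A$. Taking $A$ large gives (3.3). □

*Proof.* (Lemma 3.5) Write $D=d(x,X)$ and $\beta=\beta(X)$. By (H1), $D>0$ a.s. It suffices to find a uniformly bounded $V$, with the same sign as $\beta\mathbb 1_{\{D<h\}}$, such that $\mathbb E|V|\ge c\phi_x(h)$ and $\mathbb EV=o(\phi_x(h))$. Indeed, $C\,\mathbb P(\pm V>0)\ge\mathbb E|V|\pm\mathbb EV$.

Under (H5′), take $V=\mathbb 1_{\{D<h\}}\beta/h$. It is bounded by (H3), so $\mathbb E|V|\ge c\,\mathbb EV^2\ge c\phi_x(h)$, and $\mathbb EV=o(\mathbb EV^2)=o(\phi_x(h))$.

Under (H5), take $V=\mathbb 1_{\{D<h\}}\beta/D$, so that $c\le|V|\le C$ on $\{D<h\}$. The identity $1/D=1/h+\int_D^hr^{-2}dr$ and Fubini's theorem give
$$\mathbb EV=\frac{\mathbb E[\beta;D<h]}h+\int_0^h\frac{\mathbb E[\beta;D<r]}{r^2}\,dr.$$
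Applying (H5) to both numerators,
$$|\mathbb EV|\le o(1)\,\mathbb E\Big[\beta^2\Big(h^{-2}+\int_D^hr^{-3}dr\Big);D<h\Big]\le o(1)\,\mathbb EV^2=o(\phi_x(h)).\qquad\square$$

*Proof.* (Theorem 3.1) Take $L=2\log n$, so that $L=o(m)$ by (H6). By Lemma 3.5, Corollary 3.4 applies to the functions $1$, $\mathbb 1_+$ and $\mathbb 1_-$. It gives
$$\|\mathbb 1_\pm\|^2\ge cm,\qquad\|1\|^2\le Cm,\qquad|\langle1,\xi\rangle|\le C\varepsilon m.\tag{5.1}$$

It remains to bound $|\langle\beta,\xi\rangle|/\|\beta\|$. This ratio is unchanged if $\beta$ is replaced by $\tilde\beta=\beta/s$ with $s>0$. Let $f=\max(-1,\min(\tilde\beta,1))$. Since $\beta(X)\ne0$ a.s., the number $v=n\mathbb E[f(X)^2;X\in B]$ moves continuously from $m$ to $0$ as $s$ goes from $0$ to $\infty$. Choose $s$ so that $v=AL$. We have $|f|\le|\tilde\beta|$ and $|\tilde\beta-f|\le|\tilde\beta f|$. Hence the Cauchy–Schwarz inequality and (3.3) give
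$$|\langle\tilde\beta,\xi\rangle|\le|\langle f,\xi\rangle|+\|\tilde\beta\|\,\|f\xi\|\le C\varepsilon\sqrt m\,\|f\|+C\sqrt L\,\|\tilde\beta\|\le C\varepsilon\sqrt m\,\|\tilde\beta\|.\tag{5.2}$$

Inserting (5.1) and (5.2) in (3.2) yields $|\hat R(x)-R(x)|\le C\varepsilon$. We used Corollary 3.4 four times, so the exceptional probability is at most $24e^{-L}=24n^{-2}$. □

*Proof.* (Theorem 4.1) Put $\phi=\phi(h)$, $m=n\phi$ and $L=\theta\log d_n$. By (U6), $L=o(m)$ and $\log n\le\sqrt{mL}$, so $r_n=o(\phi)$. By (U1), $\phi\le Ch$. After doubling $r_n$, we may take the centers $x_k$ of the covering in $S$. All the constants in the preceding proofs are uniform on $S$.

*At a center.* Fix $x_k$, put $\xi=y-R(x_k)$, and consider the four functions $1,\mathbb 1_\pm,f$ of the last proof. We choose $s$ according to the case in (U5).

* Under (H5′), take $s=Ch$, so large that $f=\tilde\beta$ on $B(x,h)$ for every $x\in S$. Then $v\ge cm$ for all four functions, and the term $\|\tilde\beta\|\,\|f\xi\|$ in (5.2) is not needed.
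* Under (H5), choose $s$ as before. Then $\mathbb P(X\in B,\,|\beta(X)|\ge s)\le AL/n=o(\phi)$, so $c\phi\le\mathbb P(|\beta(X)|<s)\le Cs$ by (U1) and (U3). Monotonicity gives $nd_n^{1-\theta}\le\sum_jd_j^{1-\theta}$, whence $\log n\le CL$.

In both cases, for large $n$ and each of the four functions,
$$s\ge c\phi,\qquad\log n+L\le C\sqrt{vL},\tag{5.3}$$
with constants independent of $A$.

*Near a center.* Replace $x_k$ by $x\in S\cap B(x_k,r_n)$ in the kernel and in $\beta$, keeping $s$ and $\xi$ fixed. Let
$$E=\{u:\ d(x_k,u)\le Cr_n\ \text{ or }\ |d(x_k,u)-h|\le r_n\}.$$
By (U1), $\mathbb P(X\in E)\le Cr_n$. Outside $E$, neither membership in the ball of radius $h$ nor the sign of $\beta$ changes. There the kernel and $f$ change by at most $Cr_n/\phi$, by (U3), (U4) and (5.3). So each sum in (3.3) changes by at most
$$C\sum_ip_i\,w(X_i)(1+Y_i^{-2}),\qquad w=\max\Big(\mathbb 1_E,\ \frac{r_n}{\phi}\mathbb 1_{B(x_k,h)}\Big)\le1.$$
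This bound does not depend on $x$. Since $n\mathbb Ew(X)\le C\log n$, Lemma 3.3 and (5.3) show that it is at most $C(\log n+L)\le C\sqrt{vL}$, except with probability $2e^{-L}$.

That is the size of the deviations already allowed in the proof of Corollary 3.4. Hence, for $A$ large enough, (3.3), (5.1) and (5.2) hold simultaneously for all these $x$. Inequality (3.2) is valid with any constant in place of $R(x)$, so $|\hat R(x)-R(x_k)|\le C\varepsilon$. Also $|R(x)-R(x_k)|\le Ch^{b_1}$ by (U2) and (U7). Over all centers, the exceptional probability is at most $26d_ne^{-L}=26d_n^{1-\theta}$, which is summable. □

The two examples below are not used in the proofs. In both, $\mathcal F=\mathbb R$, $x=0$, $\beta(u,x)=\delta(x,u)=u-x$ and $K=\mathbb 1_{(-1,1)}$. The variables $X,Y,T$ are independent and $Y$ is uniform on $\{1,2\}$, so $R\equiv6/5$.

**Example 5.1** (both weights are needed). Let $X$ be uniform on $(-1,1)$, let $T$ be uniform on $\{0,3/2\}$, and let $h=n^{-1/2}$. Then (T), (H1)–(H7) and (H5′) hold. The estimator printed in [1] equals
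$$\frac{\sum_jK_x(X_j)Y_j^{-1}(1-\lambda_n\beta_j/h)}{\sum_jK_x(X_j)Y_j^{-2}(1-\lambda_n\beta_j/h)},\qquad\lambda_n=\frac{h\sum_iW_i\beta_i}{\sum_iW_i\beta_i^2}.$$
Here $G_n(2)=1$ and $G_n(1)\to1/2$. By symmetry and the law of large numbers, $\lambda_n\to0$ in probability. An observed response equals $1$ with probability $1/3$. The estimator therefore tends in probability to $\mathbb EY_1^{-1}/\mathbb EY_1^{-2}=4/3\ne6/5$.

**Example 5.2** ((H5) along the bandwidths alone is not enough). Let $T=0$, so that there is no truncation. Put $n_k=4^{3^k}$ and $\eta_k=n_k^{-3}$. Let $\mu_k$ give mass $(1-\eta_k)/2$ to each of two positive points $a_k$ and $(1+\eta_k)a_k$, and mass $\eta_k$ to the negative point that makes its mean zero. Let $a_k$ decrease so fast that $\mu_k$ is carried by $\{\rho_{k+1}\le|u|<\rho_k\}$ for some radii $\rho_k\downarrow0$.

Take $\mathbb P_X$ proportional to $\sum_kn_k^{-1/2}\mu_k$, and $h_n=\rho_k$ for $n_k\le n<n_{k+1}$. Then $\int_B\beta\,d\mathbb P_X=0$ and $n\phi_x(h)\ge c\sqrt n$. So (H5) holds along $h_n$, and (T), (H1)–(H4), (H6) and (H7) hold.

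For $n=n_k$, with probability tending to one, the observed covariates in $B$ take exactly the two values $a_k$ and $(1+\eta_k)a_k$. The fitted line then passes through the weighted mean responses $y,y'\in[1,2]$ at these points, so $\hat R(0)=y-(y'-y)/\eta_k$. Changing one response at $a_k$ changes $y$, so $y\ne y'$ with conditional probability at least $1/2$. Both are fractions with denominator at most $4n$, so in that case $|y-y'|\ge(4n)^{-2}$ and $|\hat R(0)|\ge n/16-2$. Thus the estimator is not even consistent in probability.
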